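# History Length Two Suffices to Stabilize Domain Randomized LQR over Compact Stabilizable Families with a Common Input Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies trained with domain randomization (DR) are often given a window of past states, because one static gain may not stabilize all of the randomized systems. For linear policies, no window length is enough in general. We determine the length needed when the policy may be nonlinear. Consider any compact family of fully observed, stabilizable, discrete-time linear systems in which some input direction acts on every system. This holds, for example, when the input matrices have full column rank. We prove that one time-invariant policy $u_t=\pi(x_t,x_{t-1})$ makes every member exponentially input-to-state stable, whatever the dimension and heterogeneity. The policy has no further internal state, no clock, and no record of its inputs. For a finite collection of stabilizable systems, a memoryless policy $u_t=\pi(x_t)$ suffices. For this notion of stability, length two cannot be lowered, the input condition cannot be dropped, and discontinuity is sometimes necessary. Under Gaussian noise, smooth versions of both policies have uniformly bounded linear quadratic regulator (LQR) cost. These are existence results, and their constants can be very large.

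## I. Introduction

In domain randomization, a single policy is trained on a distribution of simulated systems and then deployed on a system whose parameters are unknown [1]. The policy usually sees some history, so that it can respond to the system it is controlling [2], [3]. The designer must therefore decide how much history to provide, and in what form the policy may use it.

Fujinami, Lee, Tsiamis, Matni and Pappas [4] study this choice for LQR with linear finite impulse response (FIR) policies. They prove that policy gradient converges globally under a heterogeneity bound that shrinks with the history length. Since the length needed for stabilization is not known in advance, they increase it by a curriculum. They also note that some pairs of scalar systems defeat every linear time-invariant controller, and suggest nonlinear policies as a remedy. This leaves two questions. Which families can be stabilized by a nonlinear function of finitely many past states? How many states does it need?

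One might expect the answer to grow with the dimension or the heterogeneity. A system with $n$ states and $m$ inputs has $n(n+m)$ parameters. Two consecutive states show only one transition, and do not show the input that caused it. We prove that two states nevertheless suffice for every compact family of stabilizable systems with a common input direction. The policy stores what it needs to remember in the motion of the unknown plant.

### A. Related Work

*a) Robust Control:* Simultaneous stabilizability of three plants by a linear time-invariant controller is rationally undecidable [5]. Linear state-history feedback enlarges the set of systems that can be stabilized together [4], [6]. With a clock, periodic controllers handle finite collections [7], and nonlinear and time-varying feedback have been studied in continuous time [8].

The closest result is that of Shakouri, Heidema and van Waarde [9]. They prove that every compact set of stabilizable discrete-time systems admits a nonlinear dynamic stabilizer, and that some such sets admit neither a static nonlinear one nor a linear dynamic one. We show that, given a common input direction, the controller dynamics can be reduced to one delayed copy of the state. Their theorem needs no such direction, whereas for state windows the condition cannot be dropped.

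*b) Dual and Adaptive Control:* Trying candidate controllers in a fixed order until one succeeds goes back to Mårtensson [10] and Fu and Barmish [11]. Both of our policies implement this idea. The new difficulty is that there is no register in which to keep the index of the candidate. Other memory reductions concern switched systems [12] and a scalar nonparametric model, for which six retained records suffice [13].

Signaling through the state is the theme of Witsenhausen's counterexample [14], and the environment has been used as memory in reinforcement learning [15]. Our argument for finite collections is a form of random binning, as in coding with side information [16].

*c) Domain Randomization:* Convergence of policy gradient for domain randomized LQR was established for static gains in [17], [18] and for FIR policies in [4]. These results concern linear policies and small heterogeneity. We address the prior question of whether the policy class contains a stabilizing policy, at arbitrary heterogeneity.

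### B. Contribution

We study time-invariant nonlinear policies that see only the last $H$ states of a fully observed linear system.

- We prove that $H=2$ stabilizes every compact family of stabilizable systems with a common input direction. Any decay rate slower than the slowest uncontrollable mode can be achieved (Theorem 1).
- We prove that $H=1$ stabilizes every finite collection of stabilizable systems, with no condition on the inputs (Theorem 2).
- We deduce that smooth policies of the same lengths have finite DR and sample average costs under Gaussian noise (Corollary 1).
- We show that Theorem 1 fails if $H=1$, if the input condition is dropped, or if the policy must be continuous. The last two failures persist for every finite $H$ (Proposition 1).

## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \theta=(A,B)\in\mathcal S, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The set $\mathcal S$ is known, while $\theta$ is unknown and constant. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius.

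A *policy of history length $H$* is a Borel map $\pi:\mathbb R^{Hn}\to\mathbb R^m$, applied as
$$u_t=\pi(\xi_t),\qquad \xi_t=(x_t,\dots,x_{t-H+1}).$$
The FIR policies of [4] are the linear maps $\pi$. For i.i.d. noise $w_t\sim\mathcal N(0,I)$, initial window $\xi_0=0$ and $Q\succeq I$, the cost is
$$J(\pi,\theta)=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{s<t}\big(x_s^\top Qx_s+|u_s|^2\big).$$
The DR objective $J_{DR}$ averages $J$ over a distribution supported on $\mathcal S$. The sample average objective $J_{SA}$ averages it over $M$ sampled systems.

We use a uniform form of exponential input-to-state stability.

**Definition 1.** A policy *stabilizes $\mathcal S$ at rate $\lambda\in(0,1)$* if there is a constant $C$ such that $|\pi(\xi)|\le C|\xi|$ and
$$|x_t|\le C\max\Big\{\lambda^t|\xi_0|,\ \max_{0\le s<t}\lambda^{t-1-s}|w_s|\Big\} \tag{2}$$
for every $\theta\in\mathcal S$, initial window $\xi_0$, disturbance sequence, and $t\ge0$.

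Define
$$\rho_\star=\sup_{\theta\in\mathcal S}\ \inf_K\rho(A+BK).$$
The infimum is the largest modulus of an uncontrollable eigenvalue, or zero if there is none. Thus even a controller that knows $\theta$ cannot achieve a rate below $\rho_\star$. The infimum is upper semicontinuous in $\theta$, so $\rho_\star<1$ for every compact set of stabilizable systems.

**Example 1.** The pair $x_{t+1}=x_t+bu_t$, $b=\pm1.1$, is given in [4] as an obstruction to linear policies. Let $\pi(0)=0$ and
$$\pi(x)=(-1)^{\lfloor\log_2|x|\rfloor}\,x/1.1 .$$
The next state is either $0$ or $2x$. In the second case the sign of the gain flips, so both systems reach zero within two steps. The magnitude of the state records which gain to try.

This example relies on exact knowledge of both models. It is also fragile, since small disturbances near powers of two corrupt the record. Our goal is to keep such a record robustly, for a continuum of systems and in any dimension.

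## III. Stabilization with History Length Two

We impose no bound on the heterogeneity of $\mathcal S$.

**Assumption 1 (Stabilizability).** The set $\mathcal S$ is compact, and each of its members is stabilizable.

**Assumption 2 (Common Input Direction).** There is $v\in\mathbb R^m$ such that $Bv\ne0$ for every $(A,B)\in\mathcal S$.

**Theorem 1 (History Length Two Suffices).** *Suppose Assumptions 1 and 2 hold. For every $\lambda\in(\rho_\star,1)$, there is a policy $u_t=\pi(x_t,x_{t-1})$ that stabilizes $\mathcal S$ at rate $\lambda$.*

**Remark 1 (Common Input Direction).** If every $B$ has full column rank, any $v\neq0$ satisfies Assumption 2. For a single input, the assumption says only that $B\ne0$. Neither the sign nor the direction of $Bv$ needs to be known. In particular, Theorem 1 covers the linearized pendulum of [4] over any compact range of positive masses and lengths.

**Remark 2 (Main Difficulty).** A natural plan is to write the index of the current candidate into the low-order digits of the next state. A model of accuracy $\varepsilon$ lets one input write about $1/\varepsilon$ distinguishable symbols in this way. However, a family with $d$ parameters needs about $\varepsilon^{-d}$ such models, so refining the models does not help. We instead store the index in the *order of magnitude* of a small oscillation. Arbitrarily many indices can then be stored without a more accurate model.

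The proof has three parts. Section III-A constructs *carriers*, which contract the state while displaying their own index. Section III-B constructs *trials*, which test a model and hand the state to a carrier. Section III-C combines them into a search that can be run from two states.

Throughout, $\tau\ge1$ bounds $|A|$ and $|B|$ on $\mathcal S$. A disturbance is *$\eta$-small* if $|w_t|\le\eta|x_t|$ at the times considered. It suffices to treat such disturbances.

**Lemma 1 (Reduction to Small Disturbances).** *Suppose $|\pi(\xi_t)|\le G|x_t|$ for every window. Suppose also that, for some $C,\eta>0$, the bound $|x_t|\le C\lambda^t|x_0|$ holds for all $\theta\in\mathcal S$, all initial windows, and all disturbances that are $\eta$-small before time $t$. Then $\pi$ stabilizes $\mathcal S$ at rate $\lambda$.*

*Proof.* Let $s<t$ be the last time at which $|w_s|>\eta|x_s|$. If there is none, (2) follows directly. Otherwise,
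$$|x_{s+1}|\le\big(\tau(1+G)/\eta+1\big)|w_s|,$$
and we apply the hypothesis starting from the window $\xi_{s+1}$. ∎

### A. Carriers

Fix $\lambda\in(\rho_\star,1)$ and set
$$T=(n+m+1)(n+1),\qquad \omega=\frac1{4T}.$$
For each *level* $k\in\mathbb Z$, define the shell
$$\mathcal L_k=\{x:\lambda^{k+\omega}\le|x|\le\lambda^{k-\omega}\}.$$
The shells are disjoint. Let $\mathcal L$ be their union.

A carrier with index $j$ consists of a gain $K_j$, positive numbers $c_j,d_j,\delta_j$, and open sets $Y_j,Z_j\subset\mathbb R^n$. Its input at level $k$ is
$$\kappa_j(k,x)=K_jx+\lambda^{k+1}\big(c_j+(-1)^k\delta_jd_j\big)v. \tag{3}$$
The term $c_j$ moves the state from one shell to the next. The alternating term creates an oscillation of relative size about $\delta_j$.

A window $(x,x')$, where $x'$ is the earlier state, is *locked to $j$ at level $k$* if
$$\lambda^{-k}x\in Y_j,\qquad \frac{(-1)^k}{\delta_j}\,\lambda^{-k}(x-\lambda x')\in Z_j. \tag{4}$$
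It *displays $j$ at level $k$* if
$$\delta_j/2<\lambda^{-k}|x-\lambda x'|<2\delta_j. \tag{5}$$

**Lemma 2 (Carriers).** *Under Assumptions 1 and 2, there are carriers $j=1,\dots,N_0$, nonempty compact sets $\mathcal S_j$ with union $\mathcal S$, and $\eta_0>0$ such that the following hold for $\eta_0$-small disturbances.*

*(a) $Y_j\subset\mathcal L_0$. A window locked to $j$ displays $j$ at the same level. At a given level, a window displays at most one index.*

*(b) Each $\theta\in\mathcal S_j$ has a disturbance-free trajectory $(\bar x_k)_{k\ge0}$, with inputs $\kappa_j(k,\bar x_k)$, that lies in its reachable subspace. Moreover, $\bar x_0\in Y_j$, and $(\bar x_k,\bar x_{k-1})$ is locked to $j$ at level $k$ for all $k\ge1$.*

*(c) Let $\theta\in\mathcal S_j$. Suppose carrier $j$ is applied at times $t-1,t$ at levels $k-1,k$, and $\xi_t$ is locked to $j$ at level $k$. Then $\xi_{t+1}$ is locked to $j$ at level $k+1$.*

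*(d) Let $\theta\in\mathcal S$ be arbitrary. Suppose carrier $j$ is applied at times $t-2,t-1,t$ at levels $k-2,k-1,k$, and $\xi_{t-1},\xi_t$ are locked to $j$ at levels $k-1,k$. Then $\xi_{t+1}$ displays $j$ at level $k+1$.*

The proof is in Appendix A. By (c), a correct carrier never loses its lock. By (d), an incorrect carrier still displays its index at the moment it loses its lock, so the search can continue from the right place.

### B. Trials

Lemma 2(d) requires two consecutive locked windows. A trial provides them by steering through a list of waypoints. All but the last waypoint avoid $\mathcal L$, so one state distinguishes a trial from a carrier. The waypoints also test the model.

**Lemma 3 (Trials).** *Let $\bar\theta\in\mathcal S_j$. There are a scalar $s\ne0$, open balls $P_1,\dots,P_T$, inputs $\bar u_1,\dots,\bar u_{T-1}$, and $\varepsilon>0$ with the following properties. In (b) and (c), the inputs are $u_l=\bar u_l$ for $1\le l<T$, and the disturbance is $\varepsilon$-small.*

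*(a) The closures of $P_1,\dots,P_{T-1}$ are disjoint from one another and from $\mathcal L\cup\{0\}$. Also, $P_T\subset Y_j$.*

*(b) Let $\theta\in\mathcal S$ be arbitrary. Suppose $x_l\in P_l$ for all $l\le T$, and carrier $j$ is applied at times $T,T+1$ at levels $0,1$. Then $\xi_{T+1},\xi_{T+2}$ are locked to $j$ at levels $1,2$.*

*(c) If $\theta=(A,B)$ is within $\varepsilon$ of $\bar\theta$ and $|x_1-sBv|\le\varepsilon$, then $x_l\in P_l$ for all $l\le T$.*

The proof is in Appendix B. For even $k$, multiplying all states, inputs and disturbances by $\lambda^k$ preserves (1) and (3)–(5), with levels shifted by $k$. Lemma 3 therefore holds at each such scale.

### C. Proof of Theorem 1

*Step 1: a finite list of trials.* By compactness, each $\mathcal S_j$ is covered by finitely many of the open $\varepsilon$-neighborhoods from Lemma 3. Number all the resulting trials $i=1,\dots,N$, listing those of carrier $1$ first, then those of carrier $2$, and so on. Trial $i$ has carrier $j(i)$ and data $\theta_i,s_i,P^i_l,\bar u^i_l,\varepsilon_i$. Let $f(j)$ be the first trial of carrier $j$. Both kinds of indices are read cyclically.

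Choose $\eta>0$ no larger than $1$, $\eta_0$, each $\varepsilon_i$, and
$$\tfrac12\min\{|s_iBv|:\ 1\le i\le N,\ (A,B)\in\mathcal S\}.$$
This minimum is positive by Assumption 2 and compactness. From now on the disturbance is $\eta$-small.

*Step 2: scales and jumps.* Choose $D>1$ so that the annulus $\mathcal A=\{1/D\le|x|\le D\}$ contains every ball $P^i_l$ and every point within $\eta$ of some $s_iBv$. Choose an even integer $\nu>0$ with $\lambda^\nu D^2<1$. Assign to trial $i$ the scales
$$\Sigma_i=\{\lambda^{\nu k}:k\in\mathbb Z,\ k\equiv i\ (\mathrm{mod}\ N)\}.$$
The annuli $\sigma\mathcal A$, for $\sigma\in\bigcup_i\Sigma_i$, are pairwise disjoint.

There is $G_0$ such that $|\sigma\bar u^i_l|\le G_0|x|$ on $\sigma P^i_l$ and $|\kappa_j(k,x)|\le G_0|x|$ on $\lambda^kY_j$. Set $\Lambda=\tau(1+G_0)+2$. Whenever one of these inputs is applied on its set,
$$|x_{t+1}|<\Lambda|x_t|. \tag{6}$$

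To *jump to trial $i$* from $x\ne0$ is to apply $u=\sigma s_iv$, where $\sigma$ is the smallest element of $\Sigma_i$ satisfying
$$\sigma\ge\max\{D\Lambda,(\tau+1)/\eta\}\,|x|.$$
Since $|Ax_t+w_t|\le(\tau+1)|x_t|$, a jump gives, for every $\theta\in\mathcal S$,
$$|x_{t+1}/\sigma-s_iBv|\le\eta,\qquad x_{t+1}\in\sigma\mathcal A,\qquad |x_{t+1}|\ge\Lambda|x_t|. \tag{7}$$
By (6) and (7), the next window reveals whether a jump occurred and, if so, to which trial.

*Step 3: the policy.* Set $\pi(0,x')=0$. For $x\ne0$, define $\pi(x,x')$ by the first rule whose condition holds.

1. **Condition:** $|x|\ge\Lambda|x'|$ and $x\in\sigma\mathcal A$ for some $\sigma\in\Sigma_i$.
   If $x\in\sigma P^i_1$, apply $\sigma\bar u^i_1$. Otherwise jump to trial $i+1$.

2. **Condition:** $x'\in\sigma P^i_l$ for some $\sigma=\lambda^k\in\Sigma_i$ and $l<T$.
   If $x\notin\sigma P^i_{l+1}$, jump to trial $i+1$. Otherwise apply $\sigma\bar u^i_{l+1}$ when $l+1<T$, and $\kappa_{j(i)}(k,x)$ when $l+1=T$.

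3. **Condition:** $x'\in\mathcal L_{k-1}$ and the window displays some $j$ at level $k$.
   If the window is locked to $j$ at level $k$, apply $\kappa_j(k,x)$. Otherwise jump to trial $f(j+1)$.

4. **In all other cases,** jump to trial $1$.

The indices in each rule are unique, by the disjointness of the annuli and shells and by Lemmas 2(a) and 3(a). The map $\pi$ is Borel. Consecutive elements of $\Sigma_i$ have a fixed ratio, so $|\pi(x,x')|\le G|x|$ for some $G$.

Fix $\theta\in\mathcal S$ and an arbitrary initial window. If the state reaches zero, it stays there. We may therefore restrict attention to the times at which it is nonzero.

*Step 4: there are at most $N$ jumps.* Choose a trial $i^\star$ such that $\theta\in\mathcal S_{j(i^\star)}$ and $\theta$ is within $\varepsilon_{i^\star}$ of $\theta_{i^\star}$.

Suppose the policy jumps to trial $i$ at scale $\sigma$. By (7), Rule 1 applies at the next time, with the same $i$ and $\sigma$. By (6), Rule 2 then runs the trial for as long as the state visits the prescribed balls. There are two cases.

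- *The state misses a ball.* The policy then jumps to trial $i+1$. By (7) and Lemma 3(c), this can happen only if $i\ne i^\star$.

- *The state visits all $T$ balls.* Carrier $j=j(i)$ then starts, and the next two windows are locked to $j$ by Lemma 3(b). After any carrier input, Rule 1 is excluded by (6), and Rule 2 is excluded because the earlier state lies in $\mathcal L$. By induction using Lemma 2(d), Rule 3 applies with the same $j$ up to and including the first window that is not locked. Hence the next jump, if there is one, is to $f(j+1)$. By Lemma 2(c), it can occur only if $\theta\notin\mathcal S_j$. In that event $i^\star$ is not a trial of carrier $j$.

Thus every jump after the first moves forward in the cyclic list without passing $i^\star$, and no jump follows a jump to $i^\star$. There are at most $N$ jumps.

*Step 5: decay between jumps.* This step also covers the time before the first jump. By (6) and Rule 2, the $l$th input of a trial is followed by its next input, a carrier input, or a jump. A carrier input at level $k$ is applied only in $\mathcal L_k$. It is followed by a carrier input at level $k+1$ or by a jump.

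Each interval without jumps therefore consists of at most $T-1$ trial inputs, followed by carrier inputs at consecutive levels. For times $a\le b$ in the carrier part,
$$|x_b|\le\lambda^{-2\omega}\lambda^{b-a}|x_a|.$$
The remaining steps are the trial inputs, the last carrier input, and the jump that ends the interval. There are at most $T+1$ of them. Each multiplies the norm by at most $G_1=\tau(1+G)+1$. Since there are at most $N+1$ intervals,
$$|x_t|\le\Big(\lambda^{-2\omega}(G_1/\lambda)^{T+1}\Big)^{N+1}\lambda^t|x_0|.$$
Lemma 1 completes the proof. ∎

## IV. Finite Collections and the LQR Cost

### A. Memoryless Simultaneous Stabilization

The sample average objective involves only finitely many systems. For these, the previous state is not needed.

**Theorem 2 (Finite Collections).** *Let $\mathcal S$ be a finite set of stabilizable systems. For every $\lambda\in(\rho_\star,1)$, there is a policy $u_t=\pi(x_t)$ that stabilizes $\mathcal S$ at rate $\lambda$.*

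The proof is in Appendix C. We color the state space finely with the indices of the systems. At a state of color $j$, the policy applies a small perturbation of a stabilizing feedback for system $j$. The perturbation is chosen so that the next state keeps color $j$ under model $j$, and takes color $j+1$ whenever it is far from that model's prediction. A random coloring admits such a perturbation at every state.

Consequently, a finite collection can be simultaneously stabilized by static nonlinear state feedback if and only if each member is stabilizable.

### B. Smooth Policies with Finite Cost

**Corollary 1 (Finite DR Cost).** *Under Assumptions 1 and 2, there is a $C^\infty$ policy $\tilde\pi$ of history length two such that*
$$\sup_{\theta\in\mathcal S}J(\tilde\pi,\theta)<\infty.$$
*Hence $J_{DR}(\tilde\pi)<\infty$ for every distribution supported on $\mathcal S$. For a finite set of stabilizable systems, the same holds with history length one and without Assumption 2.*

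*Proof.* Let $\pi$ be the policy from Theorem 1 or 2. Take a locally finite smooth partition of unity $(\psi_k)_{k\ge1}$ on $\mathbb R^{Hn}$ with compact supports. Choose mollifications $\pi_k$ of $\pi$, of radius at most one, with $\|\psi_k(\pi_k-\pi)\|_{L^2}\le2^{-k}$. Then $\tilde\pi=\sum_k\psi_k\pi_k$ is smooth and satisfies
$$|\tilde\pi(\xi)|\le C(|\xi|+1),\qquad \int|\tilde\pi-\pi|^2\le1.$$

A trajectory under $\tilde\pi$ is a trajectory under $\pi$ with disturbance
$$\tilde w_t=w_t+B(\tilde\pi-\pi)(\xi_t).$$
Given the past, each new state is Gaussian with identity covariance. Thus $\xi_t$ has density at most one for $t\ge H$, and $\mathbb E|\tilde w_t|^2\le2n+2\tau^2$ at those times. For $t<H$, linear growth bounds the same moment uniformly in $\theta$.

Square (2), bound the maximum by a sum, and take expectations. This bounds $\mathbb E|x_t|^2$, and hence $\mathbb E|u_t|^2$, uniformly in $t$ and $\theta$. ∎

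## V. Sharpness

We next show that three features of Theorem 1 are necessary. The failure of static feedback on some compact families is due to [9], and (a) is a short instance that satisfies our assumptions. Part (c) applies the classical index obstruction.

**Proposition 1.** *In the sense of Definition 1, the following hold at every rate.*

*(a) For all $n,m\ge1$, some family satisfying Assumptions 1 and 2 is stabilized by no policy with $H=1$.*

*(b) Some compact family of controllable systems, which violates Assumption 2, is stabilized by no policy of any finite history length.*

*(c) The pair in Example 1 is stabilized by no continuous policy of any finite history length.*

*Proof.* Take $w_t=0$ throughout.

(a) Consider $x_{t+1}=ax_t+u_t$ with $a\in[0,2]$. If $|\pi(x)|\le|x|$ for some $x\ne0$, then $x$ is a fixed point of the system with $a=1-\pi(x)/x$. Otherwise, $|x_t|$ increases along every nonzero trajectory of the system with $a=0$. For general dimensions, take $A=ae_1e_1^\top$ and $B=e_1e_1^\top$, of the appropriate sizes, and restrict to the first coordinate axis.

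(b) Consider the scalar state equation $x_{t+1}=x_t+b^\top u_t$, where $b$ ranges over the unit circle in $\mathbb R^2$. Given $\pi$, choose $b$ orthogonal to $\pi(1,\dots,1)$. The window $(1,\dots,1)$ is then fixed.

(c) An asymptotically stable fixed point of a continuous map $F:\mathbb R^H\to\mathbb R^H$ has index one, meaning that the local degree of $\xi\mapsto\xi-F(\xi)$ is one [19]. For the closed-loop map $F_b$ on windows,
$$\xi-F_b(\xi)=\big(-b\pi(\xi),\ \xi^{(2)}-\xi^{(1)},\ \dots,\ \xi^{(H)}-\xi^{(H-1)}\big).$$
Replacing $b$ by $-b$ composes this map with a reflection and reverses its degree. The two degrees cannot both equal one. ∎

By Theorem 2, every finite sample from the family in (a) can be stabilized without memory, although the family cannot. Over nonlinear policies, the shortest history that stabilizes a sample can therefore be too short for the support of the distribution, at every sample size.

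## VI. Discussion

Several questions remain.

- **Cost and training.** The constants come from compactness and an exhaustive search. We do not claim that these policies have nearly optimal cost, or that policy gradient finds them. Under our assumptions, a window longer than two is not needed for stability or for the decay rate. Its effect on transients, regularity and optimization is a separate question.

- **Gaussian noise.** Proposition 1 concerns Definition 1, which includes the disturbance-free case. Corollary 1 shows that the obstruction to continuity disappears when only finite Gaussian cost is required. We do not know whether $H=1$ always suffices for that weaker requirement on compact families.

- **Partial observations.** Full state observation is essential for a bound independent of dimension. Consider $y_{t+1}=2y_{t-n+1}+u_t$ and a policy that sees fewer than $n$ outputs. The closed-loop map on $(y_t,\dots,y_{t-n+1})$ is a Borel bijection that doubles volume, so it is not exponentially stable. The exact output history needed for compact families is not determined here.

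## VII. Conclusion

We determined how much state history a nonlinear policy needs for stabilization under domain randomization. One state suffices for every finite collection of stabilizable systems. Two states suffice, and can be necessary, for compact stabilizable families with a common input direction. Neither length depends on the dimension or the heterogeneity, and smooth policies of the same lengths have finite LQR cost under Gaussian noise.

## Appendix

The constants in Theorem 1 are chosen in the following order: the rate and shells, the carriers and their sets $\mathcal S_j$, the amplitudes $\delta_j$, the trials, the disturbance tolerance, and the jump sizes. No choice depends on a later one.

### A. Proof of Lemma 2

*Local construction.* Fix $\bar\theta=(\bar A,\bar B)\in\mathcal S$. Choose $K$ with $\rho(\bar A+\bar BK)<\lambda$, and put
$$F_\theta=(A+BK)/\lambda,\qquad \Gamma=\max_{\theta\in\mathcal S}|F_\theta|.$$
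Choose a norm $\|\cdot\|\ge|\cdot|$ on $\mathbb R^n$ and $q<1$ such that the induced norm satisfies $\|F_{\bar\theta}\|<q$. For $\theta$ near $\bar\theta$, define
$$y_\theta=c(I-F_\theta)^{-1}Bv,\qquad z_\theta=-2d(I+F_\theta)^{-1}Bv.$$
Since $\bar Bv\ne0$, we may choose $c,d>0$ so that $|y_{\bar\theta}|=|z_{\bar\theta}|=1$.

Let $Y$ and $Z$ be the open $\|\cdot\|$-balls of radius $r$ about $y_{\bar\theta}$ and $z_{\bar\theta}$. Take $r$ so small that
$$Y\subset\mathcal L_0,\qquad (1+2\Gamma)r\le\tfrac14. \tag{8}$$
Set $\mu=(1-q)r/4$. Choose a compact neighborhood $\mathcal S'$ of $\bar\theta$ in $\mathcal S$ on which
$$\|F_\theta\|\le q,\qquad \|y_\theta-y_{\bar\theta}\|\le\mu,\qquad \|z_\theta-z_{\bar\theta}\|\le\mu.$$
Then choose $\bar\delta\in(0,1]$ such that, on $\mathcal S'$,
$$\bar\delta d\|Bv\|\le\mu,\qquad \bar\delta\|z_\theta\|\le r.$$
The set $\mathcal S'$ does not depend on the amplitude $\delta\le\bar\delta$ that is eventually used. This is what resolves the difficulty in Remark 2.

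*Choice of amplitudes.* Finitely many of these neighborhoods cover $\mathcal S$. Call them $\mathcal S_1,\dots,\mathcal S_{N_0}$ and keep the corresponding data. Let $\delta_0$ be the smallest of their values $\bar\delta$, and set $\delta_j=4^{-j}\delta_0$.

*Part (a).* The intervals $(\delta_j/2,2\delta_j)$ are disjoint. By (8), every point of $Z_j$ has norm between $3/4$ and $5/4$. This proves (a). In the remaining parts we drop the index $j$.

*Normalized dynamics.* Suppose the carrier is applied at consecutive levels, with level $k$ at time $t$. Write
$$y_t=\lambda^{-k}x_t,\qquad z_t=(-1)^k\frac{y_t-y_{t-1}}{\delta},\qquad e_t=\lambda^{-k-1}w_t.$$
The window is locked exactly when $y_t\in Y$ and $z_t\in Z$. For every $\theta\in\mathcal S$,
$$y_{t+1}=F_\theta y_t+\big(c+(-1)^k\delta d\big)Bv+e_t. \tag{9}$$
If the carrier was also applied at time $t-1$, subtracting two instances of (9) gives
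$$z_{t+1}=-F_\theta z_t-2dBv+(-1)^{k+1}\frac{e_t-e_{t-1}}{\delta}. \tag{10}$$
Both normalized states of a locked window have norm at most $4$. Hence every error term $e$ used below satisfies $|e|\le4\eta_0/\lambda$.

*Part (b).* Take
$$\bar x_k=\lambda^k\big(y_\theta+(-1)^k\delta z_\theta/2\big).$$
The identities
$$F_\theta y_\theta+cBv=y_\theta,\qquad F_\theta z_\theta/2+dBv=-z_\theta/2$$
show that this solves (9) without disturbance. Its normalized state is within $\mu+r/2<r$ of $y_{\bar\theta}$, and its normalized difference is $z_\theta\in Z$. The reachable subspace contains $Bv$ and is invariant under $F_\theta$, so it contains $y_\theta$ and $z_\theta$.

*Part (c).* For $\theta\in\mathcal S_j$, subtract the fixed points $y_\theta$ and $z_\theta$ from (9) and (10). This gives
$$\|y_{t+1}-y_{\bar\theta}\|\le q(r+\mu)+2\mu+\|e_t\|,$$
$$\|z_{t+1}-z_{\bar\theta}\|\le q(r+\mu)+\mu+\|e_t-e_{t-1}\|/\delta.$$
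Since $qr+4\mu=r$, both right-hand sides are less than $r$ when $\eta_0$ is small enough.

*Part (d).* For arbitrary $\theta\in\mathcal S$, subtract two consecutive instances of (10). Since $z_t,z_{t-1}\in Z$,
$$|z_{t+1}-z_t|\le2\Gamma r+\frac{16\eta_0}{\lambda\delta}.$$
By (8), $\big||z_{t+1}|-1\big|<1/2$ when $\eta_0$ is small enough. This implies (5) at level $k+1$.

There are finitely many carriers, so one $\eta_0>0$ serves them all. ∎

### B. Proof of Lemma 3

Write $\bar\theta=(\bar A,\bar B)$ and let $\mathcal R$ be its reachable subspace. Any point of $\mathcal R$ can be steered to any other in any prescribed number of steps that is at least $n$. Let $(\bar x_k)$ be the trajectory of $\bar\theta$ from Lemma 2(b).

A *path* consists of states $p_1,\dots,p_T$ and inputs $\bar u_1,\dots,\bar u_{T-1}$ such that
$$p_1\in\operatorname{span}(\bar Bv),\qquad p_{l+1}=\bar Ap_l+\bar B\bar u_l.$$
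Paths form a vector space, and all their states lie in $\mathcal R$.

*Step 1: a path that tests the model.* Choose a basis of $\mathcal R\times\mathbb R^m$. Starting from $p_1=0$, treat each basis pair in turn by steering to its state in $n$ steps and then applying its input. This uses at most $(n+m)(n+1)$ steps. At least $n$ steps remain, which we use to reach $p_T=\bar x_0$. The pairs $(p_l,\bar u_l)$ of this path span $\mathcal R\times\mathbb R^m$.

*Step 2: a path that moves every intermediate state.* Steer $\bar Bv$ to zero in at most $n$ steps, stopping at the first zero. This gives a pulse of $h\le n$ nonzero states.

For $1\le a\le T-h$, place the pulse at times $a,\dots,a+h-1$, with zero states elsewhere. If $a>1$, the pulse is launched by the input $v$ at time $a-1$. Each placement is a path ending at zero.

Add these paths with weights $\alpha^a$. The $l$th state of the sum is a vector polynomial in $\alpha$. Its nonzero coefficients have exactly the exponents
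$$\max\{1,l-h+1\}\le a\le\min\{l,T-h\}.$$
For $1\le l<T$, these ranges are nonempty. They are distinct because $T\ge2h$. Thus, for all but finitely many $\alpha$, the sum has distinct nonzero states $g_1,\dots,g_{T-1}$ and final state $g_T=0$. Fix such an $\alpha$.

*Step 3: avoiding the shells.* Since $2\omega(T-1)<1$, there is $\phi\in[0,1)$ such that
$$\operatorname{dist}\big(\phi+\log_\lambda|g_l|,\mathbb Z\big)>\omega\qquad(1\le l<T).$$
Add $\gamma=\lambda^{\phi-k}$ times the second path to the first. As the integer $k$ tends to infinity,
$$\log_\lambda|p_l+\gamma g_l|=\phi-k+\log_\lambda|g_l|+o(1).$$
For large $k$, the first $T-1$ states are therefore distinct and outside $\mathcal L\cup\{0\}$. The final state is unchanged.

The spanning property holds for all but finitely many $\gamma$. Indeed, a suitable minor is a polynomial in $\gamma$ that is nonzero at $\gamma=0$.

Fix a path with all these properties, and again call it $(p_l,\bar u_l)$. Its first state is $s\bar Bv$ for some $s\ne0$. Let $P_l$ be the open ball of radius $\varrho$ about $p_l$. Since $\mathcal L\cup\{0\}$ is closed and $Y_j$ is open, (a) holds for small $\varrho$.

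*Step 4: proof of (b).* Let $\theta\in\mathcal S$ be arbitrary, and put $E=[A-\bar A\ \ B-\bar B]$. Suppose that the disturbance is $\varrho$-small, with $\varrho\le1$, and that $x_l\in P_l$ for all $l$. The constants in $O(\cdot)$ below depend on the fixed path and carrier, but not on $\theta$ or $\varrho$. We have
$$E\begin{bmatrix}p_l\\ \bar u_l\end{bmatrix}=(x_{l+1}-p_{l+1})-A(x_l-p_l)-w_l=O(\varrho).$$
By the spanning property, the restriction of $E$ to $\mathcal R\times\mathbb R^m$ has norm $O(\varrho)$.

For $k=0,1$, the carrier inputs give
$$x_{T+k+1}-\bar x_{k+1}=(A+BK_j)(x_{T+k}-\bar x_k)+E\begin{bmatrix}\bar x_k\\ \kappa_j(k,\bar x_k)\end{bmatrix}+w_{T+k}.$$
Since $\bar x_k\in\mathcal R$, it follows that $x_{T+k}-\bar x_k=O(\varrho)$ for $k=0,1,2$. The reference windows are locked, and (4) is an open condition. Hence (b) holds once $\varrho$ is small enough. Fix this $\varrho$.

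*Step 5: proof of (c).* Under the fixed inputs $\bar u_l$, the states $x_1,\dots,x_T$ depend continuously on $\theta$, $x_1$ and the disturbances. They equal $p_1,\dots,p_T$ when $\theta=\bar\theta$, $x_1=s\bar Bv$ and $w=0$. They also remain uniformly bounded under the hypotheses of (c) with $\varepsilon\le1$, so the disturbances are $O(\varepsilon)$. Thus (c) holds for a sufficiently small $\varepsilon\le\varrho$. ∎

### C. Proof of Theorem 2

A system with $B=0$ has $\rho(A)<\lambda$ and satisfies (2) under every policy, so we discard such systems. If at most one system remains, a linear policy suffices. Otherwise, index the remaining systems cyclically by $i\in\mathbb Z/M\mathbb Z$, where $M\ge2$.

Finitely many proper subspaces do not cover $\mathbb R^m$. We can therefore choose $v$ such that $b_i=B_iv$ satisfies $|b_i|\ge1$ for all $i$.

For each $j$, choose a gain $K_j$ and a norm $\|\cdot\|_j$ in which $A_j+B_jK_j$ has induced norm less than $\lambda$. Let $C_0\ge1$ bound $|A_i+B_iK_j|+|b_i|$ for all $i,j$. Choose $\varepsilon\in(0,1]$ such that, for all $j$,
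$$|x^+-(A_j+B_jK_j)x|\le\varepsilon(C_0+1)|x|\quad\Longrightarrow\quad\|x^+\|_j\le\lambda\|x\|_j. \tag{11}$$
Set $c=\varepsilon/(4M)$ and $\beta=16C_0/c$. Below, $h>0$ is small, and all implied constants are independent of $h$.

*Step 1: cells.* Partition $\{1\le|x|<\beta\}$ into $O(h^{-n})$ nonempty *pieces* by intersecting it with a grid of half-open cubes of diameter $h$. Choose a representative $\hat x$ in each piece. A *cell* is the union of the dilates of one piece by all powers $\beta^k$, $k\in\mathbb Z$. The cells partition $\mathbb R^n\setminus\{0\}$.

Fix a representative $\hat x$ and an index $j$. For $s\in[0,\varepsilon]$, the input $K_j\hat x+s|\hat x|v$ moves system $i$ from $\hat x$ to
$$y_i(s)=(A_i+B_iK_j)\hat x+s|\hat x|b_i.$$
Call $s$ *admissible* if $|y_i(s)|\ge c|\hat x|$ for all $i$. Each $i$ excludes an interval of length at most $2c$, so the admissible set has measure at least $\varepsilon/2$.

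For admissible $s$, let $D_i(s)$ be the closed ball of radius $(\tau+1)h|\hat x|$ about $y_i(s)$. For small $h$, these balls lie in the annulus
$$c|\hat x|/2\le|y|\le2C_0|\hat x|.$$
Two points of one piece have norms within a factor of two. Since $\beta>8C_0/c$, at most one dilate of each piece meets this annulus. Therefore
$$\operatorname{diam}(\text{cell}\cap\text{annulus})\le2C_0h|\hat x|. \tag{12}$$

*Step 2: many disjoint choices.* Let $\mathcal N(s)$ be the set of cells that meet some $D_i(s)$. The balls have radius $O(h)$, and only a bounded number of dilation scales is involved. Hence $\mathcal N(s)$ has at most $C_1$ elements, with $C_1$ independent of $h$, $\hat x$, $j$ and $s$.

Each $y_i(s)$ moves at speed at least $|\hat x|$. By (12), a given cell belongs to $\mathcal N(s)$ only for a set of admissible $s$ of measure $O(h)$. Greedy selection therefore gives at least $c_1/h$ admissible values whose sets $\mathcal N(s)$ are pairwise disjoint, for some constant $c_1>0$.

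*Step 3: a random coloring.* Color the cells independently and uniformly with elements of $\mathbb Z/M\mathbb Z$. Call an admissible $s$ *good* for $(\hat x,j)$ if every cell meeting $D_j(s)$ has color $j$, and every other cell of $\mathcal N(s)$ has color $j+1$.

Each selected value is good with probability at least $M^{-C_1}$, and these events are independent. By a union bound, the probability that some pair $(\hat x,j)$ has no good value is at most
$$O(h^{-n})\exp\big(-c_1M^{-C_1}/h\big).$$
This is less than one for small $h$. Fix a coloring for which every pair has a good value.

*Step 4: the policy.* On the piece with representative $\hat x$ and color $j$, set
$$\pi(x)=K_j\hat x+s|\hat x|v,$$
where $s$ is good for $(\hat x,j)$. Extend by $\pi(\beta^kx)=\beta^k\pi(x)$ and $\pi(0)=0$. This policy is Borel and satisfies $|\pi(x)|\le G|x|$ for some $G$.

Let the true system be $i$, and let the disturbance be $(h/2)$-small. Consider a step from a state $x\ne0$ of color $j$. By dilation, we may assume that $1\le|x|<\beta$. The next state is
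$$x^+=y_i(s)+A_i(x-\hat x)+w\in D_i(s).$$
Its color is $j$ or $j+1$, and it is $j$ if $i=j$.

Whenever the color remains $j$, the cell of $x^+$ meets $D_j(s)$. By (12),
$$|x^+-(A_j+B_jK_j)x|\le\big(\varepsilon C_0+O(h)\big)|x|.$$
For small $h$, (11) then gives $\|x^+\|_j\le\lambda\|x\|_j$.

The color thus advances cyclically and cannot pass $i$, so it changes at most $M-1$ times. Between changes, the state contracts by $\lambda$ in the corresponding norm. At a change, its norm grows by a bounded factor. The finitely many norms are equivalent, so $|x_t|\le C\lambda^t|x_0|$. Lemma 1 completes the proof. ∎
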